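# On Polynomial-Time Learning of Optimal Filters without Mixing in Non-Compact State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study filtering in autoregressive state space models of fixed dimension when the state propagation function is unknown and only one noisy trajectory is available. The observation function and the noise densities are known and mildly regular, and the noise may be heavy-tailed. We give an explicit recursion that learns while it filters, and analyze it without assuming mixing or filter stability. Consider all measurable, possibly random, propagation functions under which the state obeys a moment bound. Over this class, the optimal filter can be learned in total variation, uniformly in time and at a polynomial rate, if and only if an associated static inverse problem has a Hölder modulus of continuity. In that case polynomial time suffices. Under the same modulus condition, if the state is observed in additive noise, we also bound the time-averaged error for every Lipschitz propagation function, ergodic or not, in terms of the number of unit cubes visited by the observations. The exponents are not optimized.

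*Key words and phrases:* state space model, unknown dynamics, online learning, time-uniform convergence.

## 1 Introduction

In a state space model an unobserved Markov chain $(X_i,i\ge0)$, with transition density $q(x,x')$, is seen through observations $(Y_i,i\ge1)$. Given the chain, the observations are independent and $Y_i$ has density $g(\cdot\,;X_i)$. We write $p_{i|s}$ for the density of $X_i$ given $Y_1^s=(Y_1,\dots,Y_s)$, so that $p_{i|i}$ is the optimal filter. A filter is meant to run indefinitely, and one wants approximations whose error $E\|\hat p_{i|i}-p_{i|i}\|$ stays small for all large $i$. Throughout, $\|\cdot\|$ is the total variation ($L^1$) norm.

When $q$ and $g$ are known, such bounds usually come from showing that the filter forgets old errors quickly (Del Moral and Guionnet (2001); Künsch (2005)). Lei and Bickel (2013) did this for particle filters in the non-compact model

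$$X_i=a(X_{i-1})+U_i,\qquad Y_i=b(X_i)+V_i, \tag{1.1}$$

with Lipschitz $a$, heavy-tailed $U_i$, and informative observations. Their result shows that good observations can replace mixing of the state process. They end by asking for a theory of filtering when the model must be estimated from the same data.

We show that good observations can also replace knowledge of $a$, at polynomial computational cost. There are three obstacles. The log-likelihood is not concave in the transition kernel. With Gaussian noise, $a$ cannot be estimated at any polynomial rate (Proposition 9). Finally, for arbitrary $a$ there is no contraction estimate to keep errors from accumulating.

Our recursion applies a trial transition matrix to its own current filter. It then adjusts the matrix according to an estimate of the logarithmic loss on the *hidden* state. The expected loss is convex in the matrix, so online learning does nearly as well as the true kernel applied to the same, possibly wrong, input. The true kernel cannot increase relative entropy, and on average the Bayes step lowers it by exactly the error made in predicting the observation. The prediction errors therefore telescope.

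Suppose that $b$ and the noise densities are known, $b$ is Lipschitz, and the densities satisfy mild boundedness, moment, and continuity conditions. Consider the static problem of recovering the law of $X=Z+U$ from that of $b(X)+V$, where $Z$ has an arbitrary law subject to a moment bound. If its modulus of continuity is Hölder, then in fixed dimension a filter that uses the last $n$ observations and polynomially many operations satisfies (Theorem 4)

$$\sup_{i>n}E\|\hat p_{i|i}-p_{i|i}\|\le Cn^{-c}. \tag{1.2}$$

This holds uniformly over all measurable $a$ under which the state obeys a given moment bound. If $a$ is allowed to be random, the Hölder condition is also necessary for (1.2), whatever the computing time.

If moreover $b$ is the identity and $a$ is Lipschitz, no moment bound on the state is needed. For each $\varepsilon\in(0,1/2]$, a filter with $\varepsilon^{-C}$ operations per step satisfies (Theorem 5)

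$$\frac1n\sum_{i=1}^nE\|\hat p_{i|i}-p_{i|i}\|\le C_a\Big(\varepsilon+\varepsilon^{-C}\,\frac{ER_n}{n}\Big). \tag{1.3}$$

Here $R_n$ is the number of unit lattice cubes visited by $Y_1^n$, and $C_a$ depends on $a$ only through its Lipschitz constant. This gives polynomial rates for some models that have no stationary law.

In earlier work, Tsiamis and Pappas (2023) learn the Kalman predictor, and Dogariu, Brahmbhatt, and Hazan (2025) learn to predict deterministic, bounded, non-expansive systems. On finite state spaces, spectral methods take polynomial time when both the transition and emission matrices are well conditioned (Mossel and Roch (2006); Hsu, Kakade, and Zhang (2012)). With a condition on the emissions alone, Golowich, Moitra, and Rohatgi (2022) obtain quasi-polynomial time. Han, Jiang, and Wu (2024) attain the optimal prediction risk over stationary finite models in time exponential in the number of states, and give cryptographic evidence against a general efficient method. Unlike us, these authors do not assume a known observation law.

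For a known invertible channel on a finite alphabet, Moon and Weissman (2008) prove asymptotic optimality of a likelihood-based filter for stationary ergodic signals. Kim and Sen (2026) obtain polynomial rates in the static Gaussian problem. We know of no published polynomial-time guarantee for filtering with unknown nonlinear stochastic dynamics on a continuous state space that is free of both mixing and rank conditions.

Our ingredients are known separately. Sun et al. (2016) train a filter online on its own outputs, and bound its error by the best training error on those outputs. Theorem 2 below converts a comparison of this kind into a comparison with the optimal filter. Observable estimates of a hidden loss appear in Weissman et al. (2007). Relative entropy is used to control error propagation by Boyen and Koller (1998), Clark, Ocone, and Coumarbatch (1999), and Liu and Moitra (2025). Our matrix update is mirror descent with a logarithmic barrier, as in Foster et al. (2016).

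Section 2 collects facts about the Bayes operator. Section 3 gives the recursion and a general error bound, and Section 4 applies them to autoregressive models. Section 5 discusses limitations. The longer proofs are in Section 6.

## 2 Preliminaries on the Bayes operator

For an integrable function $f\ge0$ on the state space, put

$$Gf(y)=\int f(x)g(y;x)\,dx,\qquad B_yf(x)=\frac{f(x)g(y;x)}{Gf(y)}.$$

If $Gf(y)=0$, let $B_yf$ be any fixed density. Then $p_{i|i}=B_{Y_i}p_{i|i-1}$, and $Gp_{i|i-1}$ is the density of $Y_i$ given the past. For a probability density $p$, define

$$D(p\|f)=\int\Big(p\log\frac pf-p+f\Big)\ge0 .$$

This is the relative entropy when $f$ has mass one. It is convex in $f$, and it does not increase when one Markov kernel is applied to both arguments. On a finite state space, integrals are sums.

**Lemma 1.** *Let $p$ be a probability density, let $f\ge0$ be integrable, and let $Y$ have density $Gp$. Then*

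*(a) $E\|B_Yp-B_Yf\|\le2\|p-f\|$;*

*(b) $E\,D(B_Yp\|B_Yf)=D(p\|f)-D(Gp\|Gf)$, if $D(p\|f)<\infty$;*

*(c) $\|p-f\|\le\zeta+2D(p\|f)/\zeta$ for $0<\zeta\le1$.*

*Proof.* Normalizing two non-negative functions $u$ and $v$ leaves them at distance at most $2\|u-v\|/\int u$; see Lei and Bickel (2013, Lemma 2). Apply this to $u=p\,g(y;\cdot)$ and $v=f\,g(y;\cdot)$, multiply by $Gp(y)$, and integrate to get (a).

For (b), integrate $\log(B_yp/B_yf)=\log(p/f)-\log(Gp/Gf)$ against $p(x)g(y;x)$, and note that $G$ preserves mass.

For (c), let $H^2=\int(\sqrt p-\sqrt f)^2$. Since $t\log t-t+1\ge(\sqrt t-1)^2$, we have $H^2\le D(p\|f)$. By Cauchy–Schwarz, $\|p-f\|\le H(2+H)\le\zeta+2H^2/\zeta$. □

## 3 Convergence of a recursive learning filter

### 3.1 The recursion

The recursion keeps weights on $S\ge2$ hidden values. Its inputs are:

- probability densities $g_1,\dots,g_S$ on the observation space, which define $Gf=\sum_jf(j)g_j$ and $B_y$;
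- functions $\xi_1,\dots,\xi_S$ of the observation, called *scores*, with $|\xi_k|\le\Lambda$;
- *labels* $\ell_i$ from a countable set, where $\ell_i$ is a function of $Y_1^i$;
- a floor $0<\kappa\le1/S$ and a step size $0<\eta\le1/(2+2\Lambda)$.

The score $\xi_k(Y_i)$ is meant to estimate the predictive probability of the value $k$. Labels are needed only for Theorem 5 and are constant elsewhere.

Start with $f_1\equiv1/S$ and, for each label $\ell$, an $S\times S$ matrix $K_\ell$ whose entries all equal one. At time $i$, with $K=K_{\ell_i}$, compute

$$u_i=B_{Y_i}f_i,\qquad f_{i+1}(k)=\sum_ju_i(j)K(j,k). \tag{3.1}$$

When $Y_{i+1}$ arrives, and before (3.1) is used again, update this matrix by

$$\frac1{K(j,k)}\ \leftarrow\ \mathrm{clip}\Big\{\frac1{K(j,k)}+\eta\,u_i(j)\Big(1-\frac{\xi_k(Y_{i+1})}{f_{i+1}(k)}\Big)\Big\}, \tag{3.2}$$

where clip is the projection onto $[1,1/\kappa]$. The rows of $K$ are not normalized. One step costs $O(S^2)$ operations, the same order as exact filtering with a known matrix.

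### 3.2 An error bound without contraction

Let $J_i\in\{1,\dots,S\}$ be unobserved random variables, and let $\mathcal F_i=\mathcal F_0\vee\sigma(Y_1^i)$ for some initial $\sigma$-field $\mathcal F_0$. We do not assume that $(J_i)$ is Markov. Let $\pi_i$ be the law of $J_i$ given $\mathcal F_{i-1}$. The bias of the scores is

$$\beta_i=E\sum_k\big|E\{\xi_k(Y_i)\mid\mathcal F_{i-1}\}-\pi_i(k)\big|.$$

Fix any stochastic matrices $T_\ell$, one for each label. Let $\mu_i$ be the law of $(Y_i,J_{i+1})$ given $\mathcal F_{i-1}$. Let $\mu_i^*$ be the law with density $\sum_j\pi_i(j)g_j(y)T_{\ell_i}(j,k)$ at $(y,k)$, where $\ell_i$ is evaluated at $Y_i=y$. The one-step misfit is $\epsilon_i=E\|\mu_i-\mu_i^*\|$. Finally, let $N_n$ be the number of distinct labels among $\ell_1,\dots,\ell_n$.

**Theorem 2.** *For every joint law of $(J_i,Y_i)_{i\ge1}$, every choice of the $T_\ell$, and every $n$,*

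$$\begin{aligned}\sum_{i=1}^nE\,D(G\pi_i\|Gf_i)\le{}&\log S+\frac{S^2\log(1/\kappa)}{\eta}\,EN_n+nS\{\eta(1+\Lambda)^2+2\kappa\}\\&+\sum_{i=1}^n\Big\{\frac{\beta_{i+1}}\kappa+\epsilon_i\log\frac e\kappa\Big\}.\end{aligned}$$

The proof is in Section 6.1. The scores need to be nearly unbiased only for the *predictive* laws. They need not invert the observation channel on individual states.

### 3.3 Finite state spaces

**Corollary 3.** *Consider a hidden Markov model with $S\ge2$ states, a finite observation alphabet, known emission laws, and any initial law. Suppose that the rows of its unknown transition matrix lie in a known linear space $\mathcal L$ on which $\|Gv\|\ge\gamma\|v\|$, with $\gamma>0$. If $n\ge4S\log(Sn)$, then (3.1)–(3.2), with scores found by linear programming, achieves*

$$\frac1n\sum_{i=1}^nE\,D(Gp_{i|i-1}\|Gf_i)\le\Delta_n:=\frac5\gamma\sqrt{\frac{S^3\log(Sn)}n}.$$

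*With $\tilde f_i(k)=(\int\xi_k\,Gf_i)_+$, we also have $n^{-1}\sum_{i\le n}E\|B_{Y_i}\tilde f_i-p_{i|i}\|\le6S\sqrt{\Delta_n}/\gamma$.*

If $\mathcal L=\mathbb R^S$, transitions can be estimated directly from pairs of observations, as in Kontorovich, Nadler, and Weiss (2013). The interest lies in proper subspaces, where the transition matrix need not be identifiable. For example, let $Y_i$ be drawn from $Z_i$ through a known matrix $G_0$ with $\|wG_0\|\ge\gamma\|w\|$ for all $w$. Let $Z_{i+1}$ be drawn from an arbitrary unknown kernel given $(Z_i,Y_i)$, as happens under feedback. The corollary applies to the state $(Z_i,Y_i)$, with $\mathcal L$ the space of vectors $w(z)G_0(z,y)$.

## 4 Functional autoregressive model with unknown dynamics

We allow the propagation function in (1.1) to be random:

$$Z_i=a(X_{i-1},W_i),\qquad X_i=Z_i+U_i\in\mathbb R^d,\qquad Y_i=b(X_i)+V_i\in\mathbb R^{d'}. \tag{4.1}$$

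The sequences $(W_i)$, $(U_i)$, $(V_i)$ are i.i.d., and are independent of each other and of $X_0$. The $W_i$ are uniform on $[0,1]$. The function $b$ and the noise densities $p_U$, $p_V$ are known, so $g(y;x)=p_V(y-b(x))$ is known. The Borel function $a$ and the law of $X_0$ are unknown. Our regularity condition concerns only the known parts.

**(C1)** The function $b$ is Lipschitz and $p_U$ is bounded. For some $\alpha\in(0,1]$ and $C<\infty$, each $p\in\{p_U,p_V\}$ has a finite $\alpha$-th moment and satisfies $\|p(\cdot+t)-p\|\le C|t|^\alpha$ for all $t$.

Let $\mathcal P$ be the set of densities $\Gamma*p_U$, where $\Gamma$ is a probability measure with $\int|z|^\alpha d\Gamma\le1$. The static modulus of continuity is

$$\omega(s)=\sup\{\|p-p'\|:\ p,p'\in\mathcal P,\ \|Gp-Gp'\|\le s\}.$$

Thus $\omega(0)=0$ says that the static problem is identifiable. The quantitative version is the following.

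**(C2)** For some $C,\gamma>0$, $\omega(s)\le Cs^\gamma$ for all $s>0$.

For $M\ge1$, let $\mathcal A_M$ consist of all functions $a$ and initial laws for which $\sup_iE|Z_i|^\alpha\le M$. This class imposes no continuity on $a$ and no bound on the mixing time. Define

$$r_n=\inf\ \sup_{\mathcal A_M}\ \sup_{i>n}E\|\hat p_{i|i}-p_{i|i}\|,$$

where the infimum is over all rules that compute $\hat p_{i|i}$ from $Y_1^i$.

Our filter runs (3.1)–(3.2) on a grid, converts $Gf_i$ into a histogram for the state, and applies $B_{Y_i}$. Section 6.2 gives the details. Call the result $\Phi_i(Y_1^i)$. For a time-uniform bound, we start one copy at every time and average the $n$ youngest copies:

$$\hat p_{i|i}=\frac1n\sum_{t=1}^n\Phi_t(Y_{i-t+1}^i). \tag{4.2}$$

Han, Jiang, and Wu (2024) use such averages for stationary processes; we do not need stationarity. When counting operations, we treat values of the known densities, and their integrals over grid cells, as given.

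**Theorem 4.** *In Model (4.1), assume (C1) and fix $M\ge1$.*

*(a) $r_n\to0$ if and only if $\omega(0)=0$.*

*(b) $r_n=O(n^{-c})$ for some $c>0$ if and only if (C2) holds.*

*(c) Under (C2), for $n\ge2$ the filter (4.2) satisfies*

$$\sup_{\mathcal A_M}\ \sup_{i>n}E\|\hat p_{i|i}-p_{i|i}\|\le Cn^{-c}.$$

*It needs at most $n^C$ operations for preprocessing and for each time step. The constants $c,C>0$ depend only on $M$ and the known parts of the model.*

The next result drops the moment bound. Write $[y]\in\mathbb Z^d$ for the coordinatewise integer part, and let $R_n$ be the number of distinct points among $[Y_1],\dots,[Y_n]$.

**Theorem 5.** *Assume (C1) and (C2), with $b$ the identity. For every $\varepsilon\in(0,1/2]$ there is a one-pass filter that satisfies (1.3) for every non-random Lipschitz $a$, every initial law, and every $n$. It needs at most $\varepsilon^{-C}$ operations, including table look-ups, for preprocessing and for each step. The exponent $C$ depends only on the noise densities, and $C_a$ depends in addition on the Lipschitz constant of $a$.*

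The conditions on $\omega$ can be checked from the characteristic functions $\varphi_U$ and $\varphi_V$.

**Proposition 6.** *Assume (C1).*

*(a) If $b$ is one-to-one and $\varphi_V$ has no zeros, then $\omega(0)=0$.*

*(b) If $b$ is the identity and $|\varphi_U|\le C|\varphi_V|^\lambda$ for some $C,\lambda>0$, then (C2) holds.*

*(c) If $b$ is a bijection of $\mathbb R^d$ with Lipschitz inverse and $|\varphi_V(t)|\ge c(1+|t|)^{-\lambda}$ for some $c,\lambda>0$, then (C2) holds.*

**Example 7.** Part (b) covers non-degenerate Gaussian $V$ when $U$ is a non-degenerate Gaussian vector plus an independent term with a finite moment of some positive order. Part (c) covers Student $U$ and Laplace $V$ on the line, with every observation function allowed by Lei and Bickel (2013). In both cases, (1.2) holds for every Borel $a$ with $|a(x,w)|\le a_0|x|+C$ and $a_0<1$, provided that $E|X_0|^\alpha<\infty$.

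**Example 8.** In Theorem 5, let $d=1$ and $|a(x)|\le|x|$. Suppose that $X_0$, $U_1$, $V_1$ have finite variance and $EU_1=0$. This includes the random walk. Then $EY_i^2\le Ci$, so $ER_n\le2\theta+2+Cn^2/\theta^2$ for every $\theta>0$. Hence $ER_n=O(n^{2/3})$, and a suitable $\varepsilon$ makes the average error in (1.3) polynomially small.

The last result shows that (1.2) does not come from an accurate estimate of $a$, and that the last term of (1.3) cannot be dropped.

**Proposition 9.** *Let $d=1$, let $b$ be the identity, and let $U_i$, $V_i$ be standard Gaussian. There is $c>0$ such that the following hold for all large $n$.*

*(a) Let $X_0$ be uniform on $[0,1]$. Every estimator based on $Y_1^n$ has $E\int_0^1|\hat a-a|\ge c/\sqrt{\log n}$ for some 1-Lipschitz $a$ with $|a|\le1$.*

*(b) Let $X_0=0$. Every filter has $n^{-1}\sum_{i\le n}E\|\hat p_{i|i}-p_{i|i}\|\ge c$ for some 3-Lipschitz $a$.*

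## 5 Final remarks

Under (C1) and a moment bound, learnability of the optimal filter is decided by a static problem in which the dynamics play no role. Whenever polynomially many observations suffice, so does polynomial time.

The exponents produced by our proof are small and deteriorate with the dimension, so the continuous-state construction is not offered as a practical method. In Corollary 3 the prediction error decays roughly like $n^{-1/2}$, whereas unrestricted computation gives $(\log n)/n$ for stationary models (Han, Jiang, and Wu (2024)). We do not know whether this gap can be closed in polynomial time.

Theorem 5 controls only a time average. It is uninformative when $R_n$ grows linearly, as it does for the explosive models that Lei and Bickel can treat with known dynamics. Also, the scores require a known observation law. Removing that assumption while keeping polynomial time is a natural next problem.

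## 6 Proofs

Below, $c$ and $C$ are positive constants whose values may change from line to line. They depend only on the known parts of the model and, in the proof of Theorem 4, on $M$.

### 6.1 Proofs of Section 3

*Proof of Theorem 2.* Put $T^\kappa_\ell(j,k)=\max\{T_\ell(j,k),\kappa\}$ and $f^*_{i+1}=u_iT^\kappa_{\ell_i}$. The entries of $f_i$ and $f^*_{i+1}$ lie in $[\kappa,1]$. The mass of $f^*_{i+1}$ lies in $[1,1+S\kappa]\subset[1,2]$.

*Step 1: comparison of $f_{i+1}$ with $f^*_{i+1}$.* Fix $i$, and abbreviate $K=K_{\ell_i}$, $T^\kappa=T^\kappa_{\ell_i}$, and $\xi_k=\xi_k(Y_{i+1})$. Let $w_{jk}=u_i(j)\{1-\xi_k/f_{i+1}(k)\}$. Then

$$K(j,k)w_{jk}=\frac{u_i(j)K(j,k)}{f_{i+1}(k)}\,\{f_{i+1}(k)-\xi_k\}.$$

The fractions are non-negative and sum to one over $j$. Hence $|\eta K(j,k)w_{jk}|\le1/2$ and $\sum_{j,k}\{K(j,k)w_{jk}\}^2\le S(1+\Lambda)^2$.

For a single entry, drop $(j,k)$ and let $\psi(\theta)=T^\kappa\theta-1-\log(T^\kappa\theta)\ge0$. This function is convex and is minimized at $1/T^\kappa\in[1,1/\kappa]$, so clipping does not increase it. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the update (3.2) increases $\psi(1/K)$ by at most

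$$\eta T^\kappa w-\log(1+\eta Kw)\le\eta(T^\kappa-K)w+\eta^2(Kw)^2 .$$

Initially $\psi(1)\le\log(1/\kappa)$. Sum over entries and times, telescoping separately for each label. This gives the pathwise bound

$$\sum_{i=1}^n\varrho_i\le\frac{S^2\log(1/\kappa)}\eta N_n+n\eta S(1+\Lambda)^2, \tag{6.1}$$

where

$$\varrho_i=\sum_k\Big(1-\frac{\xi_k(Y_{i+1})}{f_{i+1}(k)}\Big)\{f_{i+1}(k)-f^*_{i+1}(k)\}.$$

By convexity, $D(\pi_{i+1}\|f_{i+1})-D(\pi_{i+1}\|f^*_{i+1})$ is at most the same sum with $\pi_{i+1}(k)$ in place of $\xi_k(Y_{i+1})$. Both $f_{i+1}$ and $f^*_{i+1}$ are $\mathcal F_i$-measurable, and $|f_{i+1}-f^*_{i+1}|/f_{i+1}\le1/\kappa$. Therefore

$$E\,D(\pi_{i+1}\|f_{i+1})\le E\,D(\pi_{i+1}\|f^*_{i+1})+E\varrho_i+\beta_{i+1}/\kappa. \tag{6.2}$$

*Step 2: the error of $f^*_{i+1}$.* Condition on $\mathcal F_{i-1}$, and regard $\pi=\pi_{i+1}$, $f^*=f^*_{i+1}$, and $T=T_{\ell_i}$ as functions of $y=Y_i$. Choose a version of $\pi$ that is a probability vector for every $y$. Define

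$$\phi(y,k)=\log\max\Big\{\frac{\pi(k)}{f^*(k)},\kappa\Big\},\qquad \Psi(y,k)=\phi(y,k)-\sum_lf^*(l)\{e^{\phi(y,l)}-1\}.$$

We have $|\phi|\le\log(1/\kappa)$ and $1\le\sum_lf^*(l)e^{\phi(y,l)}\le1+2\kappa\le2$. It follows that $|\Psi|\le\log(e/\kappa)$ and

$$D(\pi\|f^*)\le\sum_k\pi(k)\Psi(y,k)+2\kappa .$$

Consequently,

$$E\{D(\pi_{i+1}\|f^*_{i+1})\mid\mathcal F_{i-1}\}\le\int\Psi\,d\mu_i^*+2\kappa+\|\mu_i-\mu_i^*\|\log(e/\kappa). \tag{6.3}$$

For every probability vector $\nu$, the inequality $\nu\phi-f^*e^\phi\le\nu\log(\nu/f^*)-\nu$ gives $\sum_k\nu(k)\Psi(y,k)\le D(\nu\|f^*)$. Under $\mu_i^*$, the variable $y$ has density $G\pi_i$, and the conditional law of $k$ is $\nu=(B_y\pi_i)T$. Also $f^*\ge(B_yf_i)T$, with excess mass at most $S\kappa$. Thus

$$D(\nu\|f^*)\le D\big((B_y\pi_i)T\,\|\,(B_yf_i)T\big)+S\kappa\le D(B_y\pi_i\|B_yf_i)+S\kappa .$$

Lemma 1(b) now yields

$$\int\Psi\,d\mu_i^*\le D(\pi_i\|f_i)-D(G\pi_i\|Gf_i)+S\kappa. \tag{6.4}$$

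*Step 3: summation.* Combining (6.2)–(6.4),

$$\begin{aligned}E\,D(G\pi_i\|Gf_i)\le{}&E\,D(\pi_i\|f_i)-E\,D(\pi_{i+1}\|f_{i+1})\\&+E\varrho_i+2S\kappa+\beta_{i+1}/\kappa+\epsilon_i\log(e/\kappa).\end{aligned}$$

Sum over $i$, and use (6.1) and $D(\pi_1\|f_1)\le\log S$. □

*Proof of Corollary 3.* The functional $Gv\mapsto v(k)$ on $G\mathcal L$ has norm at most $1/\gamma$. By the Hahn–Banach theorem, there is $\xi_k$ with $|\xi_k|\le1/\gamma$ and $\int\xi_k\,Gv=v(k)$ for all $v\in\mathcal L$. These requirements form a finite linear program.

Take $J_i=X_i$, a constant label, and $T$ equal to the true transition matrix. Every $p_{i|i-1}$ lies in $\mathcal L$, so $\beta_i=\epsilon_i=0$. Since $\gamma\le1$, Theorem 2 applies with $\kappa=1/(Sn)$ and $\eta=(\gamma/2)\sqrt{S\log(Sn)/n}$, and gives the first bound.

Next, $\|\tilde f_i-p_{i|i-1}\|\le(S/\gamma)\|Gf_i-Gp_{i|i-1}\|$. If $\Delta_n\le1$, the second bound follows from Lemma 1(a) and (c) with $\zeta=\sqrt{\Delta_n}$. Otherwise it is trivial. □

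### 6.2 Proofs of Theorems 4 and 5

We construct scores in Part I and prove a time-averaged bound in Part II. Parts III and IV prove Theorem 4, and Part V proves Theorem 5.

**Part I: construct the scores.** Write $\rho_z=p_U(\cdot-z)$. For an integer $1/h\ge2$, the *grid of mesh $h$* consists of the cubes of side $h$ that tile $[-1/h,1/h)^d$, together with one outer cell. We use the same construction in $\mathbb R^{d'}$. Let $H_hp$ be the average of $p$ on each cube, and zero on the outer cell.

For a density $p$, the distance $\|p-H_hp\|$ is at most the mass of the outer cell plus $C\sup_{|t|\le Ch}\|p(\cdot+t)-p\|$. Hence (C1) and Markov's inequality give

$$\|\rho_z-H_h\rho_z\|+\|G\rho_z-H_hG\rho_z\|\le Ch^\alpha(1+|z|^\alpha). \tag{6.5}$$

The measures $\Gamma$ that define $\mathcal P$ form a weakly compact set, and $\Gamma\mapsto\Gamma*p_U$ is continuous into $L^1$. So $\mathcal P$ is compact, and $\omega(s)\downarrow\omega(0)$ as $s\downarrow0$.

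The next lemma is a form of the duality between moduli of continuity and linear estimators (Donoho and Liu (1991)).

**Lemma 10.** *Assume (C1). Let $s,\beta\in(0,1]$ satisfy $\omega(s)\le\beta$. For every Borel set $A\subset\mathbb R^d$ there is a function $\xi$ with $|\xi|\le5/s$, constant on the cells of a grid with at most $Cs^{-C}$ cells, such that*

$$\Big|\int\xi\,G\rho_z-\int_A\rho_z\Big|\le\beta(1+|z|^\alpha)\quad\text{for all }z. \tag{6.6}$$

*Proof.* By (6.5), we can choose $h\ge cs^{1/\alpha}$ with $\|Gp-H_hGp\|\le s/4$ for all $p\in\mathcal P$. Let $\Xi$ be the set of functions that are constant on these cells and bounded by $2/s$. For $v\in\mathcal P-\mathcal P$,

$$\min_{\xi\in\Xi}\Big\{\int_Av-\int\xi\,Gv\Big\}\le\int_Av-\frac2s\|H_hGv\|.$$

If $\|H_hGv\|\ge s/2$, the right side is at most zero. Otherwise $\|Gv\|\le s$, and it is at most $\omega(s)\le\beta$.

The expression in braces is affine in each argument. It depends on $v$ through a vector that ranges over a bounded, convex, finite-dimensional set. The minimax theorem and the symmetry of $\mathcal P-\mathcal P$ therefore give one $\xi^0\in\Xi$ with $|\int_Av-\int\xi^0Gv|\le\beta$ for all $v\in\mathcal P-\mathcal P$.

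Put $\xi=\xi^0+\int_A\rho_0-\int\xi^0G\rho_0$, so that $|\xi|\le5/s$. Taking $v=(\rho_z-\rho_0)/(1+|z|^\alpha)$, which lies in $\mathcal P-\mathcal P$, gives (6.6). □

For a grid cell $A$, such a score can be computed in time polynomial in $1/(s\beta)$. The left side of (6.6) is at most $6/s$, so the constraint is automatic when $|z|^\alpha\ge6/(s\beta)$. It is also $\alpha$-Hölder in $z$ with constant $C/s$. Impose (6.6), with $2\beta$ in place of $\beta$, on a net of mesh $(cs\beta)^{1/\alpha}$ in the remaining ball, and round the coefficients to polynomial precision. This is a feasible linear program of polynomial size. Any solution satisfies (6.6) with $C\beta$ in place of $\beta$, which changes only constants below.

**Part II: bound the time-averaged error.** Assume $\omega(0)=0$, and fix an integer $1/\delta\ge2$. Choose the parameters in the following order.

1. Let the grid of mesh $\delta$ have $S'$ cells $A'_k$. Take scores $\xi'_k$ for them from Lemma 10 with $\beta=\delta/S'$, bounded by $\Lambda'\ge1$. Put $\zeta=\delta/(S'\Lambda')$.
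2. Take the largest mesh $h$ whose number of cells $S$ satisfies $h^\alpha\log(eS/\zeta^2)\le\zeta^2$. Call these cells $A_j$, fix points $x_j\in A_j$, and put $g_j=g(\cdot\,;x_j)$.
3. Put $\kappa=\zeta^2/S$. Take scores $\xi_j$ for the $A_j$ with $\beta=\kappa^2$, bounded by $\Lambda$. Put $\eta=\kappa/(1+\Lambda)^2$.

Under (C2) we use $s=c\beta^{1/\gamma}$ in Lemma 10. Then all these numbers, their reciprocals, and the sizes of all tables are at most $\delta^{-C}$.

We allow a moving origin $o_i\in\mathbb Z^d$, which is a function of $Y_1^{i-1}$. It must be zero unless $b$ is the identity. Run (3.1)–(3.2) on the observations $Y_i-o_i$, with labels $\ell_i=(o_i,o_{i+1})$. Let $\tilde f_i$ equal $\delta^{-d}(\int\xi'_k\,Gf_i)_+$ on each cube $A'_k$, and zero on the outer cell. The output is

$$\Phi_i=B_{Y_i}\{\tilde f_i(\cdot-o_i)\}.$$

Under (C2), preprocessing and each step take at most $\delta^{-C}$ operations.

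**Lemma 11.** *Assume (C1) and $\omega(0)=0$. Let $\mathcal F_0$ be trivial or equal to $\sigma(X_0)$, and let $p^{\mathcal F}_{i|i}$ be the density of $X_i$ given $\mathcal F_i$. Suppose that events $\Omega_i\in\mathcal F_{i-1}$ and a number $M'\ge1$ satisfy*

$$\sum_{i=1}^{n+1}E\big[1+|Z_i-o_i|^\alpha;\ \Omega_i^c\big]\le M'n .$$

*Put $\bar N=EN_n+\sum_{i\le n+1}P(\Omega_i)$. Then*

$$\frac1n\sum_{i=1}^nE\|\Phi_i-p^{\mathcal F}_{i|i}\|\le CM'\delta^\alpha+L(\delta)\frac{\bar N}n .$$

*Here $1\le L(\delta)<\infty$ depends only on $\delta$ and the known parts of the model. Under (C2), $L(\delta)\le\delta^{-C}$.*

*Proof.* Let $J_i$ be the index of the cell $A_j$ that contains $X_i-o_i$. The density of $X_i-o_i$ given $\mathcal F_{i-1}$ is $p_i=E(\rho_{Z_i-o_i}\mid\mathcal F_{i-1})$, and that of $Y_i-o_i$ is $Gp_i$. Put $m_i=1+E(|Z_i-o_i|^\alpha\mid\mathcal F_{i-1})$.

For $\ell=(o,o')$, let

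$$t_\ell(x,k)=P\{a(o+x,W_1)+U_1-o'\in A_k\}.$$

Let $T_\ell(j,k)$ be the average of $t_\ell(\cdot,k)$ over the cube $A_j$, and choose the row of the outer cell arbitrarily.

The law $\mu_i$ has density $\int p_i(x)g(y;x)t_{\ell_i}(x,k)\,dx$. Three changes turn it into $\mu_i^*$. Replacing $p_i$ by $H_hp_i$ costs at most $\|p_i-H_hp_i\|$ in total variation. Replacing $g(y;x)$ by $g_j(y)$ on each cube costs at most $Ch^\alpha$, by (C1). Adding the term for the outer cell costs its mass, which is at most $\|p_i-H_hp_i\|$. Hence, by (6.5),

$$\|Gp_i-G\pi_i\|\le\|\mu_i-\mu_i^*\|\le\min(2,\ Ch^\alpha m_i). \tag{6.7}$$

By (6.6), the conditional bias of the scores, summed over cells, is at most $\min\{S(1+\Lambda),\,S\kappa^2m_i\}$.

In both minima, use the first term on $\Omega_i$ and the second on $\Omega_i^c$. With our parameters, Theorem 2 gives

$$\sum_{i=1}^nE\,D(G\pi_i\|Gf_i)\le CM'\zeta^2n+L_1\bar N,$$

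where $L_1$ is bounded by a fixed polynomial in $S$, $\Lambda$, and $1/\zeta$. Lemma 1(c) and (6.7) then give, with $L_2$ of the same kind,

$$\sum_{i=1}^nE\|Gp_i-Gf_i\|\le CM'\zeta n+L_2\bar N. \tag{6.8}$$

Finally, (6.5) and (6.6) on the coarse grid imply

$$\begin{aligned}\|\tilde f_i-p_i\|&\le\|p_i-H_\delta p_i\|+\sum_k\Big|\int_{A'_k}p_i-\int\xi'_k\,Gf_i\Big|\\&\le C\delta^\alpha m_i+S'\Lambda'\|Gp_i-Gf_i\|.\end{aligned}$$

On $\Omega_i^c$, apply Lemma 1(a) conditionally on $\mathcal F_{i-1}$. On $\Omega_i$, bound the filter error by 2. Since $S'\Lambda'\zeta=\delta$, (6.8) completes the proof. □

**Part III: pass to a time-uniform bound.** Take $o_i=0$ and $\Omega_i=\emptyset$, so that $\bar N=1$. For the chain started at $X_0=x$, let $e_t(x)\in[0,2]$ be the expected distance at time $t$ between $\Phi_t$ and the optimal filter of that chain.

Fix a model in $\mathcal A_M$ and a time $i>n$. For $s\ge1$ let $\nu_s$ be the density of $X_s$, which is bounded by $\sup p_U$. The filter $p_{i|i}$ is the conditional expectation, given $Y_1^i$, of the density of $X_i$ given $(X_{i-t},Y_1^i)$. By the Markov property, the latter density depends only on $(X_{i-t},Y_{i-t+1}^i)$. Jensen's inequality therefore gives, for the filter (4.2),

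$$E\|\hat p_{i|i}-p_{i|i}\|\le\frac1n\sum_{t=1}^n\int\nu_{i-t}\,e_t. \tag{6.9}$$

The initial laws in this sum vary with $t$, so we compare them with their average $\bar\nu=n^{-1}\sum_t\nu_{i-t}$. The chain started from $\bar\nu$ also belongs to $\mathcal A_M$. Lemma 11 with $\mathcal F_0=\sigma(X_0)$ gives

$$\frac1n\sum_{t=1}^n\int\bar\nu\,e_t\le\varepsilon_0:=C\delta^\alpha+L(\delta)/n .$$

Let $\tau>0$. On $\{\bar\nu\ge\tau\}$ we have $\nu_{i-t}\le C\bar\nu/\tau$. By the moment bound,

$$\int_{\{\bar\nu<\tau\}}\bar\nu\le C\inf_{\theta>0}(\tau\theta^d+\theta^{-\alpha})\le C\tau^{\alpha/(\alpha+d)} .$$

Splitting the integrals in (6.9) accordingly, we get

$$E\|\hat p_{i|i}-p_{i|i}\|\le C\varepsilon_0/\tau+C\tau^{\alpha/(\alpha+d)},$$

uniformly over $i>n$ and $\mathcal A_M$. Take $\tau=\sqrt{\varepsilon_0}$.

Letting $n\to\infty$ and then $\delta\to0$ proves sufficiency in Theorem 4(a). Under (C2), take $1/\delta=\lceil n^{c}\rceil$ with $c$ small. Then $\varepsilon_0$ is polynomially small, and the $n$ copies in (4.2) have polynomial cost. This proves (c), and sufficiency in (b).

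**Part IV: prove necessity.** Let $p,p'\in\mathcal P$ satisfy $\|Gp-Gp'\|\le1/n$. If $a$ depends only on $W_i$, we can make the $X_i$ i.i.d. with density $p$, or with density $p'$. Both models lie in $\mathcal A_M$. Their filters at time $n+1$ are $B_{Y_{n+1}}p$ and $B_{Y_{n+1}}p'$.

The two densities of $Y_1^n$ are at distance at most 1, so their minimum has mass at least $1/2$. By the triangle inequality, the two risks of any rule at time $n+1$ add up to at least

$$\frac12\int\min\{Gp(y),Gp'(y)\}\,\|B_yp-B_yp'\|\,dy. \tag{6.10}$$

For each $y$,

$$\|(p-p')\,g(y;\cdot)\|\le\min\{Gp(y),Gp'(y)\}\,\|B_yp-B_yp'\|+|Gp(y)-Gp'(y)|.$$

Integration shows that (6.10) is at least $(\|p-p'\|-1/n)/2$. Hence

$$r_n\ge\tfrac14\{\omega(1/n)-1/n\}.$$

As $\omega$ is bounded and non-decreasing, this proves necessity in (a) and (b). Theorem 4 is proved. □

**Part V: choose the moving origin.** Let $a$ have Lipschitz constant $a_+$. Constants $C_a$ may depend on $a_+$. We choose $o_i$ by the method of analogues (Lorenz (1969)).

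Let $t(i)$ be the largest $t$ with $1\le t<i$ and $[Y_t]=[Y_i]$, and put $o_{i+1}=[Y_{t(i)+1}]$. Let $\Omega_{i+1}$ be the event that no such $t$ exists; in that case put $o_{i+1}=[Y_i]$. Put $o_1=0$, and let $\Omega_1$ be the sure event. Exactly $R_n+1$ of the events $\Omega_1,\dots,\Omega_{n+1}$ occur.

Off $\Omega_{i+1}$, with $t=t(i)$,

$$|Z_{i+1}-o_{i+1}|\le a_+(\sqrt d+|V_i|+|V_t|)+|U_{t+1}|+|V_{t+1}|+\sqrt d .$$

The map $i\mapsto t(i)$ is one-to-one. So when we take $\alpha$-th powers and sum over $i\le n$, each noise variable appears at most three times. The hypothesis of Lemma 11 therefore holds with $M'=C_a$.

It remains to count the labels $(o_i,o_{i+1})$. The first coordinate takes at most $R_n+1$ values. For $\theta\ge1$, at most $C\theta^dR_n$ distinct labels therefore satisfy $|o_{i+1}-a(o_i)|\le\theta$. Moreover,

$$|o_{i+1}-a(o_i)|\le|o_{i+1}-Z_{i+1}|+a_+(|Z_i-o_i|+|U_i|).$$

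By Markov's inequality, the expected number of $i\le n$ for which the left side exceeds $\theta$ and neither $\Omega_i$ nor $\Omega_{i+1}$ occurs is at most $C_an\theta^{-\alpha}$. Thus

$$\bar N\le C\theta^dER_n+C_an\theta^{-\alpha}.$$

Apply Lemma 11 with trivial $\mathcal F_0$ and $\theta=L(\delta)^{1/\alpha}/\delta$. The average error of $\Phi_i$ is at most $C_a(\delta^\alpha+\delta^{-C}ER_n/n)$. Taking $1/\delta=\lceil\varepsilon^{-1/\alpha}\rceil$ proves Theorem 5. □

### 6.3 Proofs of Propositions 6 and 9

*Proof of Proposition 6.* In (a), the law of $Y$ determines that of $b(X)$, and hence that of $X$.

For (b) and (c), let $v\in\mathcal P-\mathcal P$ with $\|Gv\|\le s\le1$. Let $\phi_h$ be the $N(0,h^2I)$ density, with $h\le1$. By (C1), $\|v-v*\phi_h\|\le Ch^\alpha$, and the integral of $|v*\phi_h|$ outside the ball of radius $1/h$ is at most $Ch^\alpha$. Hence

$$\|v\|\le Ch^\alpha+Ch^{-d}\sup|v*\phi_h|.$$

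It suffices to show that $\sup|v*\phi_h|\le Ch^{-d-1}s^c$, and then to take $h$ to be a small power of $s$.

In (b), the Fourier transform of $v$ satisfies $|\hat v|\le C|\varphi_V|^\lambda$ and $|\hat v\varphi_V|\le s$. So $|\hat v|^{1+\lambda}\le Cs^\lambda$, and Fourier inversion gives the claim.

In (c), let $v^b$ be the image of $v$ under $b$. Its Fourier transform is bounded by $Cs(1+|t|)^\lambda$, so $\sup|v^b*\phi_r|\le Csr^{-d-\lambda}$ for $r\le1$. The function $\psi(y)=\phi_h(x-b^{-1}(y))$ has integral at most $C$ and Lipschitz constant at most $Ch^{-d-1}$. Comparing $\psi$ with $\psi*\phi_r$ gives

$$|v*\phi_h(x)|=\Big|\int\psi\,dv^b\Big|\le Ch^{-d-1}r+Csr^{-d-\lambda}.$$

Take $r=s^{1/(d+\lambda+1)}$. □

*Proof of Proposition 9.* (a) Let $k=\lceil\sqrt{2\log n}\,\rceil$ and $a_\pm(x)=\pm\sin(2\pi kx)/(2\pi k)$. Given $(Z_j,Y_j)_{j\le i}$, the state $X_i$ is Gaussian with variance $1/2$. By its Fourier series, the conditional density of $kX_i$ modulo one is within $Ce^{-k^2}$ of the uniform density. Also $kX_0$ is exactly uniform modulo one. So under either sign, the law of $(Z_i,Y_i)_{i\le n}$ is within $Cne^{-k^2}=O(1/n)$ of the law of one and the same i.i.d. sequence. Since $\int_0^1|a_+-a_-|=2/(\pi^2k)$, the triangle inequality gives the claim.

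(b) Take $\theta\ge4$ and signs $\sigma_0,\sigma_1,\dots$. For $k\ge0$, put $a(x)=(k+1)\theta+\sigma_k$ when $|x-k\theta|\le\theta/4$. Interpolate linearly between these intervals, and keep $a$ constant to their left. This function is 3-Lipschitz.

As $\theta\to\infty$, with probability tending to one, $X_i=i\theta+\sigma_{i-1}+U_i$ for all $i\le n$. By Lemma 1(a), applied to whole paths, the risk of any filter differs by $o(1)$ from its risk in the model where this identity always holds.

In that model, the law of $Y_1^{i-1}$ does not depend on $\sigma_{i-1}$. As in Part IV, the risks at time $i$ for the two values of $\sigma_{i-1}$ add up to at least (6.10) with $p=\rho_1$ and $p'=\rho_{-1}$. This is a positive constant. Average over the signs and over $i\le n$, and take $\theta$ large. □
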